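\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\bE{{\mathbf E}}
\def\mW{{\mathcal W}}
\def\mN{{\mathcal N}}
\def\mH{{\mathcal H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\KSD}{KSD}

\title{Convex Deep Neural Networks of Optimal Size\\ for Expressing Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a ReLU network $u:\R^d\to\R$ must be for $\nabla u$ to push a source distribution to within $\eps$ of a target. Lu and Lu showed that width of order $\eps^{-d}$ suffices in the $1$-Wasserstein distance when $d\ge3$, using a convex potential. For sources such as the Gaussian, and for any target with a finite moment of order above two, we construct a network of width $N$ and depth $L$ that is exactly convex and whose gradient is within $O((N^2L^2\log N)^{-1/d})$ of the Brenier map. In particular $O(\eps^{-d/2})$ parameters suffice. The Wasserstein rate is optimal, even among nonconvex networks, when $N$ is bounded or $L$ is at most polynomial in $N$. The exponent $d/2$ cannot be attained uniformly over all absolutely continuous sources. For maximum mean discrepancy and kernelized Stein discrepancy with smooth kernels, nonconvex potentials reduce the size from $\eps^{-2}$ to $\eps^{-1}$, up to logarithms and a polynomial in $d$. The main ingredient is a polyhedral approximation of a convex function that is stored in the optimal number of bits and evaluated exactly with a bounded number of memory accesses.
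\end{abstract}

\section{Introduction}
A generative model describes a distribution $\pi$ as the image of a simple distribution $p_z$ under a neural network. Optimal transport singles out one map with this property, the gradient of a convex function \cite{Brenier,McCann}. Lu and Lu \cite{LL} used this to prove a universal approximation theorem for distributions. They replace $\pi$ by an empirical measure and write the corresponding convex potential as a maximum of affine functions, one for each atom. Accuracy $\eps$ in the $1$-Wasserstein distance then costs width of order $\eps^{-d}$ for $d\ge3$. In maximum mean discrepancy (MMD) it costs $\eps^{-2}$, and in kernelized Stein discrepancy (KSD) it costs $d\eps^{-2}$.

For function approximation, deep networks can be quadratically smaller than the number of cells they resolve, because one weight can store many bits \cite{BMM,Yar}. The functions produced in this way are far from convex. They are typically very steep on thin transition regions, and since the generator here is a gradient, those regions contribute to the Wasserstein error however thin they are. We show that the quadratic saving is nevertheless available, with exact convexity.

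\smallskip
\noindent\textbf{Our contributions.}
\begin{itemize}
\item We approximate the Brenier map at the rate $(N^2L^2\log N)^{-1/d}$ by the gradient of a convex ReLU network of width $N$ and depth $L$. No regularity of the target or of the map is assumed. Along the way we approximate every Lipschitz convex function on a cube uniformly, preserving convexity, at the rate $(N^2L^2\log N)^{-2/d}$.
\item We prove a Wasserstein lower bound for all ReLU potentials, which matches this rate when $N$ is bounded or $L\le N^{O(1)}$. We also show that a restriction on the source is necessary.
\item For MMD and KSD we give networks whose size is nearly linear in $1/\eps$ and polynomial in $d$.
\end{itemize}

\noindent\textbf{Related work.}
Generators that are themselves networks, rather than gradients, were studied in \cite{BT,PEB,YLW}. Yang, Li and Wang \cite{YLW} obtained the rates $(N^2L)^{-1/d}$ in Wasserstein distance and $\sqrt d\,(N^2L)^{-1/2}$ in MMD. For convex potentials, Huang et al.\ \cite{CPF} proved qualitative universality. Park and Kim \cite{PK} approximate $C^{1,1}$ convex functions in $W^{1,p}$ by input convex networks with $O(\eps^{-d})$ parameters. To our knowledge, the exponent $d$ of \cite{LL,PK} had not been lowered for convex potentials. Our networks are convex as functions, but do not have the input convex architecture.

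Bit extraction is due to Bartlett, Maiorov and Meir \cite{BMM}. It gives optimal rates on H\"older and Sobolev classes \cite{Yar,SYZ,Siegel,Nagler}, without shape preservation. We use it together with the median of shifted grids from \cite{LSYZ,Siegel}. The number of bits in our approximation is the metric entropy found by Bronshtein \cite{Bron}. Two geometric ideas come from polytope approximation: searching a hierarchy of ellipsoids \cite{AFM}, and displacing an approximation by a volume-dependent amount so that its pieces interact only locally \cite{AAFM}. We implement a smooth version of both with log-Laplace transforms, whose self-concordance is known from \cite{BE}. The kernel results use the lamination construction of the calculus of variations \cite{Muller}. The lower bounds adapt the counting arguments of \cite{GJ,BHLM} and the dimension argument of \cite{Sontag}.

\smallskip
\noindent\textbf{Notations.}
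Let $\mN(N,L)$ be the set of functions $\R^d\to\R$ computed by feed-forward ReLU networks with at most $L$ hidden layers of at most $N$ neurons each. The weights are arbitrary real numbers. We write $Q=[-1,1]^d$, $t_+=\max(t,0)$, and $\varphi^*$ for the Legendre transform. Constants $c,C>0$ may change from line to line and depend only on $d$ unless stated otherwise; $a\asymp b$ means $cb\le a\le Cb$.

\smallskip
Section \ref{sec:main} states the main result. Sections \ref{sec:poly} and \ref{sec:net} present its geometric and network ingredients. All proofs are in the appendices.

\section{Problem Description and Main Result}\label{sec:main}
Let $p_z$ have a density $\rho$ on $\R^d$, and let $\pi$ be a probability measure on $\R^d$. We look for small networks $u$ such that $(\nabla u)_\#p_z$ is close to $\pi$ in one of the following senses.

\smallskip
\noindent\textbf{Wasserstein Distance}: By the Brenier--McCann theorem \cite{Brenier,McCann}, there is a lower semicontinuous convex $\varphi:\R^d\to\R\cup\{+\infty\}$, differentiable $p_z$-a.e., such that $T=\nabla\varphi$ satisfies $T_\#p_z=\pi$. The Brenier map $T$ is unique $p_z$-a.e. The $p$-Wasserstein distance satisfies
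$$\mW_p((\nabla u)_\#p_z,\pi)\le\|\nabla u-T\|_{L^p(p_z)}.$$

\noindent\textbf{Maximum Mean Discrepancy}: For a kernel $k$ with reproducing kernel Hilbert space $\mH_k$, put $\Phi(y)=k(\cdot,y)$ and $\MMD(\nu,\pi)=\|\int\Phi\,d\nu-\int\Phi\,d\pi\|_{\mH_k}$.

\smallskip
\noindent\textbf{Kernelized Stein Discrepancy}: With $s_\pi=\nabla\log\pi$, put $\Phi(y)=s_\pi(y)k(\cdot,y)+\nabla_yk(\cdot,y)$ and $\KSD(\nu,\pi)=\|\int\Phi\,d\nu\|_{\mH_k^d}$.

\subsection{Main result}
\begin{assumption}\label{as:source}
For every $s>0$, the function $(1+|x|)^s\rho(x)$ is bounded.
\end{assumption}
This covers Gaussian and uniform sources, and all log-concave densities. The density need not be continuous or bounded below.

\begin{assumption}\label{as:kernel}
The kernel $k$ is $C^4$, and its partial derivatives of order $0$ to $4$ are bounded by $K_1$. Moreover $\rho\le A^d$, and both $p_z$ and $\pi$ have second moment at most $M^2$.
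\end{assumption}
Gaussian and inverse multiquadric kernels qualify with $K_1$ independent of $d$.

\begin{theorem}[Main theorem]\label{thm:main}
\leavevmode

1. Let Assumption \ref{as:source} hold. Suppose either that $p=1$ and $M_q=\bE_{X\sim\pi}|X|^q<\infty$ for some $q>2$, or that $p=2$ and $\pi$ is supported in $\{|y|\le M\}$. Then for all $N,L\ge C_0(d)$ there is $u\in\mN(N,L)$, convex on all of $\R^d$, with
\begin{equation}\label{eq:main}
\mW_p((\nabla u)_\#p_z,\pi)\le\|\nabla u-T\|_{L^p(p_z)}\le C\,(N^2L^2\log N)^{-1/d}.
\end{equation}
The constant $C$ depends only on $d$, $p_z$, and $(q,M_q)$ or $M$.

2. Let Assumption \ref{as:kernel} hold, let $0<\eps<1$, and put $\Theta=2+d+A+M+K_1+1/\eps$. There is a ReLU network $u$ of width $Cd$ and depth
$$C\big(\eps^{-1}\sqrt{d\log\Theta}+d\log^3\Theta\big)$$
with $\MMD((\nabla u)_\#p_z,\pi)\le\eps$. The constant $C$ depends only on $K_1$.

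3. In the setting of part 2, suppose that $\pi$ has a positive $C^1$ density and $s_\pi$ is $\tilde L$-Lipschitz. There is a ReLU network $u$ of width $Cd$ and depth
$$C\big(\eps^{-1}d\sqrt{\log\Theta}+d\log^3\Theta\big)$$
with $\KSD((\nabla u)_\#p_z,\pi)\le\eps$. The constant $C$ depends only on $K_1$ and $\tilde L$.
\end{theorem}

By part 1, accuracy $\eps$ is reached with constant width and depth $O(\eps^{-d/2})$, hence with $O(\eps^{-d/2})$ parameters. It is also reached with constant depth and width $O(\eps^{-d/2}/\sqrt{\log(1/\eps)})$. As in \cite{LL}, the generator is exactly the Brenier map onto the distribution it generates. The third moment required in \cite{LL} is relaxed, and part 3 needs no sub-Gaussian assumption.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode

1. For every absolutely continuous $p_z$ and all $N,L\ge2$ there is a target $\pi$ on $[0,1]^d$ such that every $u\in\mN(N,L)$ satisfies
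$$\mW_1((\nabla u)_\#p_z,\pi)\ge c\,\big(N^2L^2\min\{N,\log(NL)\}\big)^{-1/d}.$$

2. Let $\pi$ be uniform on $[0,1]^d$. For every integer $P\ge1$ there is an absolutely continuous $p_z$ such that every ReLU network $u$ with at most $P$ nonzero parameters satisfies $\mW_1((\nabla u)_\#p_z,\pi)\ge cP^{-1/d}$.
\end{theorem}

Thus \eqref{eq:main} is sharp up to a constant when $N$ is bounded or $L\le N^{O(1)}$, and up to a logarithm otherwise. In particular $N^2L\ge c\eps^{-d/2}$ is always necessary. The bounds of \cite{LL} are uniform over all absolutely continuous sources, and part 2 of Theorem \ref{thm:lower} shows that no such uniform bound can lower the exponent $d$ in the number of parameters.

The improvement has some costs. Our networks use large weights of high precision, and we do not track the dependence on $d$ in \eqref{eq:main}. In parts 2 and 3 of Theorem \ref{thm:main} the kernel is smoother than in \cite{LL}, the potential is not convex, and we claim no optimality.

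\smallskip
\noindent\textbf{Proof strategy.}
We first approximate a Lipschitz convex function within $O(n^{-2/d})$ by a maximum $U$ of $O(n)$ affine functions. These are chosen so that they can be stored in $O(1)$ bits each on average, and so that those attaining the maximum at a point can be found with $O(1)$ table lookups. A network with $N^2L^2\log N\asymp n$ can perform these lookups. It computes $U$ exactly on the cube, so it is convex there. We then glue such approximations over growing cubes, and integrate by parts to pass from potentials to gradients. For the kernel discrepancies we generate an empirical measure by a binary tree of increasingly fine oscillations, whose directions are read from tables.

\section{Compressed Polyhedral Approximation of Convex Functions}\label{sec:poly}
We separate the geometry from the networks by a simple model of computation.

\begin{definition}
A \emph{program} acts on a bit string in stages. Each stage appends either the values of some fixed linear threshold functions of the current string, or the entry of a fixed table whose address is read from fixed positions of the string.
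\end{definition}

\begin{proposition}\label{prop:poly}
There are $C$ and an integer $\kappa\ge2$, depending only on $d$, with the following property. For every $n\ge C$ and every convex $1$-Lipschitz $\varphi:\R^d\to\R$ there exist
\begin{itemize}
\item a maximum $U$ of finitely many affine functions, with $|U-\varphi|\le Cn^{-2/d}$ on $Q$;
\item a power of two $\eta\in[n^{-C},1]$, and affine functions $A_{i\nu}$, $i\le m$, $\nu\le m'$, with $m^\kappa m'\le n^{1/100}$;
\item a program with at most $C$ stages, strings of length at most $n^{1/100}$, and tables of at most $Cn$ bits.
\end{itemize}
Given the binary digits of $\hat x\in\eta\Z^d\cap2Q$, the program produces bits $\beta_{i\nu}$ such that, for all $x\in Q$ with $|x-\hat x|_\infty\le\eta$,
\begin{equation}\label{eq:eval}
U(x)=\max_{i\le m}\sum_{\nu\le m'}\beta_{i\nu}A_{i\nu}(x),
\end{equation}
and at most $\kappa$ indices $i$ attain this maximum.
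\end{proposition}

The function $U$ is defined once on the whole cube, and \eqref{eq:eval} is an identity. This is why rounding the input does not destroy convexity. The proof is in Appendix \ref{app:poly}.

\section{Constructing the Potentials with ReLU Networks}\label{sec:net}
Two lemmas allow a network to run such a program. The first is a vector-valued form of bit extraction. The second computes a maximum exactly in bounded depth when there are few ties.

\begin{lemma}\label{lem:table}
Let $N,L\ge2$, $1\le k\le\sqrt N$ and $1\le b\le L$. Consider a table with $M$ entries, each consisting of $k$ integers in $[0,2^b)$, where $Mkb\le N^2L^2\log_2N$. Some ReLU network of width $O(N)$ and depth $O(L)$ maps every address $i\in\{0,\dots,M-1\}$ to its entry. The constants are absolute.
\end{lemma}

\begin{lemma}\label{lem:max}
Let $\kappa\ge2$, and let $\mathcal K\subset\R^m$ be compact. Suppose that at each $a\in\mathcal K$ at most $\kappa$ coordinates attain $\max_ia_i$. Then some ReLU network of width $O_\kappa(m^\kappa)$ and depth $O_\kappa(1)$ equals $\max_ia_i$ on $\mathcal K$.
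\end{lemma}

Together with Proposition \ref{prop:poly}, they give the following theorem, proved in Appendix \ref{app:net}.

\begin{theorem}\label{thm:convex}
For every convex $1$-Lipschitz $\varphi:\R^d\to\R$ and all $N,L\ge2$, there is $U\in\mN(CN,CL)$ that is convex on $Q$ and satisfies
$$\sup_Q|U-\varphi|\le C(N^2L^2\log N)^{-2/d}.$$
\end{theorem}

The kernel discrepancies rest on the next proposition, proved in Appendix \ref{app:lam}.

\begin{proposition}\label{prop:lam}
Suppose that $\rho\le A^d$ and $\bE_{Z\sim p_z}|Z|\le M$. Let $n\ge2$ be a power of two, let $y_1,\dots,y_n\in\R^d$, and let $\Xi\ge2+d+n+A+M+\max_i|y_i|$. There are points $y_i'$ with $|y_i'-y_i|\le1/\Xi$ and a ReLU network $u$ of width $O(d)$ and depth $O(\sqrt{nd\log\Xi}+d\log^3\Xi)$ such that $|\nabla u|\le\Xi^3$ a.e., and $(\nabla u)_\#p_z$ is within $\Xi^{-5}$ of $\frac1n\sum_i\delta_{y_i'}$ in total variation. The constants are absolute.
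\end{proposition}

\section{Conclusion}
For standard sources, the number of parameters needed to generate a distribution within $\eps$ in Wasserstein distance by the gradient of a fully connected ReLU network has order $\eps^{-d/2}$. Requiring the potential to be convex does not change this order. We leave open whether convex potentials can attain our bounds for MMD and KSD, and whether the weights can be kept bounded.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Proof of Proposition \ref{prop:poly}}\label{app:poly}
Throughout, $n$ is large in terms of $d$, and $\tau=n^{-2/d}$. We may assume $\varphi(0)=0$, since constants can be absorbed in the $A_{i\nu}$. Replace $\varphi$ by $\varphi_1+\varphi_2$, where $\varphi_1$ and $\varphi_2$ are the convolutions of $\varphi$ and of $\dist(\cdot,4Q)$ with an even mollifier of radius $\tau$. The new $\varphi$ is smooth, convex and $2$-Lipschitz, and it differs from the old one by at most $\tau$ on $3Q$.

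\subsection{A family of local norms}
For $0<t\le1$ define
$$h_x(y)=\varphi(x)+\varphi^*(y)-x\cdot y,\qquad Z_t(x)=\int e^{-h_x(y)/t}dy,\qquad F_t=\varphi/t+\log Z_t .$$
The convex function $h_x\ge0$ vanishes at $\nabla\varphi(x)$. The set $K_t(x)=\{h_x\le t\}$ is compact, convex and contained in $\{|y|\le2\}$.

For $x\in3Q$, the set $K_t(x)$ contains the ball of radius $t/(8\sqrt d)$ about $\nabla\varphi_1(x)$. Indeed $\varphi_2(x)=0$, and $\varphi_2(x')\ge\dist(x',4Q)\ge y\cdot(x'-x)-t$ for $|y|\le t/(8\sqrt d)$. So the domain of $\varphi^*$ has interior points, and by convexity so does every $K_t(x)$.

The function $F_t$ is a log-Laplace transform. If $Y$ has density $e^{-h_x/t}/Z_t(x)$, then $\nabla F_t=\bE Y/t$ and $g_t:=D^2F_t=\operatorname{Cov}(Y)/t^2$. Put
$$\|e\|_{t,x}=(e^\top g_t(x)e)^{1/2},\qquad B_t(x,r)=\{x':\|x'-x\|_{t,x}\le r\},\qquad v_t=t^{-d/2}Z_t .$$

\begin{lemma}\label{lem:norm}
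There are $r_0\in(0,1)$ and $C_*\ge1$, depending only on $d$, such that for $0<t\le t'\le1$:
\begin{enumerate}
\item[(a)] if $x'\in B_t(x,r_0)$, then $\frac12\|e\|_{t,x}\le\|e\|_{t,x'}\le2\|e\|_{t,x}$;
\item[(b)] $c\|e\|_{t',x}\le\|e\|_{t,x}\le C(t'/t)\|e\|_{t',x}$;
\item[(c)] for $x\in3Q$, we have $c|e|\le\|e\|_{t,x}\le C|e|/t$ and $ct^{d/2}\le v_t(x)\le Ct^{-d/2}$;
\item[(d)] $\sqrt{\det g_t}\asymp t^{-d/2}v_t$ and $\int_{\R^d}v_t^2\le C$;
\item[(e)] $|e\cdot\nabla\log v_t(x)|\le C_*\|e\|_{t,x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x$, put $y_0=\nabla\varphi(x)$, and let $w_t(e)=\max_{K_t}e\cdot y-\min_{K_t}e\cdot y$. Convexity gives
\begin{equation}\label{eq:sub}
K_t\subset\{h_x\le st\}\subset y_0+s(K_t-y_0)\qquad(s\ge1).
\end{equation}
Summing over the sets $\{(s-1)t\le h_x<st\}$, $s=1,2,\dots$, gives $Z_t\asymp|K_t|$ and $\bE|e\cdot(Y-y_0)|^3\le Cw_t(e)^3$.

By John's theorem, $K_t$ contains an ellipsoid $E$ and lies in its $d$-fold dilate. The law of $Y$ dominates a constant multiple of the uniform law on $E$, so $\operatorname{Var}(e\cdot Y)\ge cw_t(e)^2$. Hence $\operatorname{Cov}(Y)$ is comparable to the covariance of the uniform law on $E$, and
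$$\|e\|_{t,x}\asymp w_t(e)/t,\qquad \det\operatorname{Cov}(Y)\asymp Z_t^2 .$$
This gives (c) and the first part of (d), and with \eqref{eq:sub} it gives (b). Part (e) follows from $\nabla\log v_t=(\bE Y-y_0)/t$. The map $t\nabla F_t$ is injective, takes values in $\{|y|\le2\}$, and has Jacobian determinant $\det(tg_t)\asymp v_t^2$. This completes (d).

The third derivatives of $F_t$ are the centered third moments of $Y/t$. By H\"older's inequality,
$$|D^3F_t(x)[e,e,e']|\le C\|e\|_{t,x}^2\|e'\|_{t,x}.$$
Take $e'=x'-x$ and $x_s=x+se'$. The case $e=e'$ shows that $s\mapsto\|e'\|_{t,x_s}^{-1}$ is $C$-Lipschitz. So $\|e'\|_{t,x_s}\le2r_0$ on $[0,1]$ if $r_0$ is small. Then $|\frac d{ds}\log\|e\|_{t,x_s}|\le Cr_0$ for every $e\ne0$, which proves (a).
\end{proof}

\subsection{A strictly convex perturbation}
Write $g=g_\tau$, $v=v_\tau$ and $\|\cdot\|_x=\|\cdot\|_{\tau,x}$. The function $\tau F_\tau$ is strictly convex, but it may differ from $\varphi$ by $\tau\log n$. To avoid this loss, put $\psi=\log v$, $a=1/(2C_*^2)$, and
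$$f=\varphi+\tau\arctan(a\psi),\qquad\omega=\frac a{1+a^2\psi^2}\in(0,1).$$
Then $|f-\varphi|\le2\tau$. By Lemma \ref{lem:norm}(c), $\omega\ge c/\log^2n$ on $3Q$. Since $v\,\omega^{-d-1}\le C(1+v^2)$, part (d) gives
\begin{equation}\label{eq:volume}
\int_{3Q}\omega^{-d-1}\sqrt{\det g}\,dx\le Cn .
\end{equation}
Let $\ell_y$ be the tangent affine function of $f$ at $y$.

\begin{lemma}\label{lem:f}
The function $f$ is convex. After decreasing $r_0$, the following hold.
\begin{enumerate}
\item[(a)] If $\|x-y\|_y\le r_0$, then $\frac12\le\omega(x)/\omega(y)\le2$ and $|e\cdot(\nabla f(x)-\nabla f(y))|\le C\tau\|e\|_y$.
\item[(b)] For each $r_1\in(0,r_0]$ there is $c_1=c_1(d,r_1)>0$ such that $\|x-y\|_y\ge r_1$ implies
$$f(x)-\ell_y(x)\ge c_1\tau\big[\omega(x)+\omega(y)(1+\|x-y\|_y)\big].$$
\end{enumerate}
\end{lemma}
\begin{proof}
The second derivative of $s\mapsto\arctan(as)$ is bounded in modulus by $a$ times the first. Also $D^2\psi=g-D^2\varphi/\tau$. By Lemma \ref{lem:norm}(e),
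\begin{equation}\label{eq:hess}
D^2f\succeq(1-\omega)D^2\varphi+\tau\omega g-\tau a\omega\,\nabla\psi\nabla\psi^\top\succeq\tfrac12\tau\omega g .
\end{equation}
Next, $|e\cdot\nabla\log\omega(x)|\le C\|e\|_x$ and $\nabla f=\tau\nabla F_\tau-\tau(1-\omega)\nabla\psi$. With Lemma \ref{lem:norm}(a) and (e), these give (a).

For (b), put $e=x-y$. By \eqref{eq:hess},
$$f(x)-\ell_y(x)\ge\frac\tau2\int_0^1(1-s)\,\omega(y+se)\,\|e\|_{y+se}^2\,ds .$$
The range $s\le r_1/\|e\|_y$ contributes at least $c\tau r_1\omega(y)\|e\|_y$. Lemma \ref{lem:norm}(a) implies $\|e\|_x\ge r_1/2$, and the range $1-s\le r_1/(2\|e\|_x)$ contributes at least $c\tau r_1^2\omega(x)$. Average these two bounds.
\end{proof}

Decrease $r_0$ so that $B_t(z,r_0)\subset2Q$ for all $z\in Q$ and $t\le1$, and set $r=r_0/20$. By Lemma \ref{lem:norm}(a),(b), we can fix $r_1\in(0,r_0]$, depending only on $d$, such that
\begin{equation}\label{eq:r1}
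y\in B_t(z,5r),\quad\tau\le t\le1\quad\Longrightarrow\quad B_\tau(y,r_1)\subset B_t(z,6r).
\end{equation}
Call an affine function $\ell$ \emph{admissible at $y$} if
$$|\ell(x)-\ell_y(x)|\le\theta\tau\omega(y)(1+\|x-y\|_y)\quad\text{for all }x.$$
Here $\theta=\theta(d)\le r_1/5$ is a small constant, fixed by the next lemma.

\begin{lemma}\label{lem:local}
Suppose that the balls $B_\tau(y,\theta\omega(y))$, for $y$ in a finite set, cover $Q$. Attach to each such $y$ finitely many, and at least one, affine functions admissible at $y$. Let $U$ be the maximum of all of them. If $\theta$ is small enough, then $|U-f|\le C\tau$ on $Q$, and a function attached to $y$ can attain $U(x)$ at $x\in Q$ only if $\|x-y\|_y<r_1$.
\end{lemma}
\begin{proof}
If $x\in B_\tau(y,\theta\omega(y))$, Lemma \ref{lem:f}(a) gives $f(x)-\ell_y(x)\le C\theta\tau\omega(y)$. Hence $U\ge f-C\theta\tau\omega$ on $Q$. Now let $\ell$ be attached to $y$. If $\|x-y\|_y\ge r_1$ and $\theta$ is small compared with $c_1$, Lemma \ref{lem:f}(b) gives $\ell(x)\le f(x)-c_1\tau\omega(x)<U(x)$. If $\|x-y\|_y<r_1$, then $\ell(x)\le f(x)+2\theta\tau$.
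\end{proof}

\subsection{Point location}
We use the following packing bound. Let $t\le t'\le1$ and $0<s\le r_0$. Suppose that the balls $B_t(y,s)$, $y\in Y$, are disjoint and that each $B_t(y,r_0)$ meets $B_{t'}(z,r_0)$. Then
\begin{equation}\label{eq:pack}
|Y|\le C\big(t'/(ts)\big)^d .
\end{equation}
Indeed, comparing norms at a common point gives $c\|\cdot\|_{t',z}\le\|\cdot\|_{t,y}\le C(t'/t)\|\cdot\|_{t',z}$. So each of the balls lies in $B_{t'}(z,C)$ and fills at least a fraction $c(ts/t')^d$ of it.

Let $J=J(d)$ be a large integer, fixed at the end. For $0\le i\le J-2$ put $t_i=\tau^{i/J}$. Let $X_i\subset Q$ be a maximal set for which the balls $B_{t_i}(z,r)$ are disjoint. By Lemma \ref{lem:norm}(a) and maximality, the balls $B_{t_i}(z,5r)$ cover $Q$. By parts (a) and (d),
$$|X_i|\le C\int_{2Q}\sqrt{\det g_{t_i}}\le Cn^{i/J}.$$
Call $z'\in X_{i+1}$ a \emph{child} of $z\in X_i$ if $B_{t_{i+1}}(z',6r)$ meets $B_{t_i}(z,6r)$. By \eqref{eq:pack}, each point has at most $Cn^{2/J}$ children. Regard the boundedly many points of $X_0$ as the children of a root.

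For each $z\in X_i$ with $i\le J-3$, and for the root, store the list of its children, padded by repetition to a common length. A child $z'$ is stored as its index together with roundings $\hat z',\hat g$ of $z'$ and $g_{t_{i+1}}(z')$ to $C\log n$ bits. These tables have at most $Cn^{1-1/J}\log n\le n$ bits. Take $\eta\asymp n^{-C}$. If these two constants $C$ are large, then for $x\in Q$ with $|x-\hat x|_\infty\le\eta$ the test
$$(\hat x-\hat z')^\top\hat g\,(\hat x-\hat z')\le30r^2$$
succeeds when $x\in B_{t_{i+1}}(z',5r)$ and fails when $x\notin B_{t_{i+1}}(z',6r)$.

Thus if $x\in B_{t_i}(z,6r)$, some child passes the test, and the first child that passes again contains $x$ in its $6r$-ball. The test is a cubic inequality in the bits. It takes two threshold stages, the first of which forms the monomials. Selecting the first successful child and copying its index takes three more.

Put $t_*=t_{J-2}$ and call the points of $X_{J-2}$ \emph{leaves}. After $O(J)$ stages the program knows a leaf $z$ with $x\in B_{t_*}(z,6r)$. Call two leaves \emph{neighbors} if their $6r$-balls meet. By \eqref{eq:pack}, a leaf has at most $C_2$ neighbors, itself included. The constant $C_2$ does not depend on $J$.

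\subsection{Encoding the affine functions}
For a leaf $z$ let $E_z=B_{t_*}(z,5r)\cap Q$. Let $Y_z\subset E_z$ be a maximal set for which the balls $B_\tau(y,\theta\omega(y)/20)$ are disjoint. By Lemmas \ref{lem:norm}(a) and \ref{lem:f}(a), the balls $B_\tau(y,\theta\omega(y))$, $y\in Y_z$, cover $E_z$. By \eqref{eq:r1}, the disjoint balls lie in $B_{t_*}(z,6r)$, and these larger balls overlap at most $C_2$ times. So \eqref{eq:pack} and \eqref{eq:volume} give
\begin{equation}\label{eq:count}
\sum_{y\in Y_z}\frac1{\omega(y)}\le Cn^{4/J}\log^{2d+2}n,\qquad
\sum_z\sum_{y\in Y_z}\frac1{\omega(y)}\le C\int_{2Q}\omega^{-d-1}\sqrt{\det g}\le Cn .
\end{equation}

Identify affine functions with their coefficient vectors in $\R^{d+1}$. For $y\in Q$ and $\omega(y)\le\lambda\le1$, define a \emph{frame} $\Gamma_{y,\lambda}:\R^{d+1}\to\R^{d+1}$ by
$$\Gamma_{y,\lambda}(\xi,\xi_0)=\ell_y+\tau\lambda\big(\xi_0+\xi\cdot g(y)^{1/2}(\,\cdot-y)\big).$$
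This is an invertible affine map, which we write as a $(d+2)\times(d+2)$ matrix. The matrix and its inverse have norm at most $n^C$.

Call frames $\Gamma,\Gamma'$ \emph{adjacent} if $\Gamma^{-1}\Gamma'$ and its inverse have norm at most a constant $C_1=C_1(d)$. We choose $C_1$ so that the following pairs are adjacent:
\begin{itemize}
\item $\Gamma_{y,\lambda}$ and $\Gamma_{y,\lambda'}$, when $\frac12\le\lambda/\lambda'\le2$;
\item $\Gamma_{y,1}$ and $\Gamma_{y',1}$, when $B_\tau(y,\theta\omega(y))$ meets $B_\tau(y',\theta\omega(y'))$.
\end{itemize}
In the second case each point lies in the $r_0$-ball of the other. Lemma \ref{lem:norm}(a) then bounds the linear part of $\Gamma^{-1}\Gamma'$, and Lemma \ref{lem:f}(a) bounds its translation part.

Since $E_z$ is connected, the intersection graph of its covering balls is connected. Walk around a spanning tree of this graph using the frames $\Gamma_{y,1}$. At the first visit to $y$, decrease $\lambda$ to $\omega(y)$ by factors of at most two, \emph{mark} the frame $\Gamma_{y,\omega(y)}$, and return to $\lambda=1$. This gives a sequence of at most $C\sum_{y\in Y_z}1/\omega(y)$ frames in which consecutive frames are adjacent.

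Let $\mathcal S$ be a finite $\theta/(4C_1)$-net in the set of affine maps whose matrices have norm at most $2C_1$. Let $k$ be the largest integer with $(2|\mathcal S|)^k\le n^{1/J}$, so that $k\asymp\log n$. Cut each sequence into \emph{runs} of $k$ frames, extending the last run by unmarked repetitions. Discard runs that have no marked frame.

For a run $\Gamma_1,\dots,\Gamma_k$, let $\tilde\Gamma$ be a rounding of $\Gamma_1$ to $C\log n$ bits with $\|\Gamma_1^{-1}\tilde\Gamma-I\|\le\theta/2$. We choose $S_1,\dots,S_{k-1}\in\mathcal S$ so that
\begin{equation}\label{eq:shadow}
\|\Gamma_j^{-1}\tilde\Gamma S_1\cdots S_{j-1}-I\|\le\theta/2\qquad(1\le j\le k).
\end{equation}
Given \eqref{eq:shadow} for $j$, the matrix $H=\Gamma_{j+1}^{-1}\tilde\Gamma S_1\cdots S_{j-1}$ and its inverse have norm at most $2C_1$. Any $S_j$ within $\theta/(4C_1)$ of $H^{-1}$ then gives \eqref{eq:shadow} for $j+1$.

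The \emph{code} $\sigma$ of the run consists of the $S_j$ and the marks. There are at most $n^{1/J}$ possible codes. For marked $j$ put $c_{\sigma,j}=S_1\cdots S_{j-1}(0)$. For unmarked $j$ use the vector of the first marked position. A run $R$ then defines $k$ \emph{pieces}
\begin{equation}\label{eq:piece}
\ell_{R,j}=\tilde\Gamma_R(c_{\sigma_R,j})+\alpha_R+\alpha_j',\qquad1\le j\le k,
\end{equation}
where $\alpha_R,\alpha_j'\in[0,\tau/n]$ are constants chosen below. By \eqref{eq:shadow}, the first term equals $\Gamma_{y,\omega(y)}(\xi,\xi_0)$ for some $y\in Y_z$, with $|(\xi,\xi_0)|\le\theta/2$. Since $\omega\ge c/\log^2n$, the piece is admissible at $y$. Every $y\in Y_z$ receives a piece.

Let $U$ be the maximum of all pieces. Lemma \ref{lem:local} gives $|U-\varphi|\le C\tau$ on $Q$. By \eqref{eq:count}, each leaf has at most $n^{5/J}$ runs. The total number of runs is at most $Cn/k+|X_{J-2}|\le Cn/\log n$, so there are at most $Cn$ pieces.

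Choose the $\alpha_R$ and $\alpha_j'$ independently and uniformly among $\lceil n^{d+3}\rceil$ numbers in $[0,\tau/n]$ with $C\log n$ binary digits. Any $d+2$ affine functions $a_i\cdot x+b_i$ admit a nonzero vector $(\lambda_i)$, depending only on the slopes, with $\sum\lambda_i=0$ and $\sum\lambda_ia_i=0$. If they take a common value at some point, then
\begin{equation}\label{eq:generic}
\textstyle\sum_i\lambda_ib_i=0 .
\end{equation}
For $d+2$ pieces from distinct runs, or $d+2$ pieces from one run, this has probability at most $n^{-d-3}$. A union bound lets us fix the constants so that it never happens. Then at most $(d+1)^2$ pieces attain $U$ at any point.

\subsection{The program}
The \emph{record} $(\tilde\Gamma_R,\alpha_R,\sigma_R)$ of a run has $C\log n$ bits. List the records leaf by leaf. Cut the list into \emph{pages} whose common length is the largest number of runs of a leaf. Fill the last page with records from the start of the list. The table of pages has at most $Cn$ bits, no page repeats a run, and the runs of each leaf lie on at most two pages. A further table gives, for each leaf, $2C_2$ page numbers that cover the runs of all its neighbors, with repetitions allowed.

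After finding the leaf $z$, the program reads these pages. Suppose that a piece attached to $y\in Y_{z'}$ attains $U(x)$. By Lemma \ref{lem:local} and \eqref{eq:r1}, $x\in B_{t_*}(z',6r)$. So $z'$ is a neighbor of $z$, and the piece has been read. Hence $U(x)$ is the maximum of the $m\le n^{6/J}$ pieces read. Counting repetitions, it is attained at most $\kappa=2C_2(d+1)^2$ times.

For a fixed code and position, \eqref{eq:piece} is affine in the bits of $(\tilde\Gamma_R,\alpha_R)$. So each piece read has the form $\sum_\nu\beta_\nu A_\nu(x)$ with fixed affine functions $A_\nu$. Each $\beta_\nu$ is either $1$, or the conjunction of one bit of the record with the event that the code equals a given $\sigma$. These are threshold functions, and there are $m'\le n^{2/J}$ of them per piece. All strings have length at most $n^{9/J}$. Since $\kappa$ does not depend on $J$, we can take $J=100(6\kappa+2)$. This proves Proposition \ref{prop:poly}. \qed

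\section{Proofs of Lemmas \ref{lem:table}--\ref{lem:max} and Theorem \ref{thm:convex}}\label{app:net}
We use three elementary constructions. Values are carried through layers by $t=t_+-(-t)_+$.

\emph{Thresholds.} On a finite set of inputs, two ReLU neurons compute a threshold function exactly. For integers $i,a$, the indicator $[i=a]$ equals $(1-|i-a|)_+$.

\emph{Products.} If $\beta\in\{0,1\}$ and $|t|\le B$, then $\beta t=(t+B(2\beta-1))_+-B\beta$.

\emph{Digits.} For $y\in[0,1)$, the first $h$ binary digits and the remainder $2^hy-\lfloor2^hy\rfloor$ are linear functions of $y$ and of the steps $\mathbf 1\{y\ge j2^{-h}\}$. Replace each step by a steep ramp ending at $j2^{-h}$, and iterate. This extracts $D$ digits, $h$ at a time, with width $O(2^h)$ and depth $O(1+D/h)$. The result is exact unless $y$ lies in an interval $(j2^{-D}-\gamma,j2^{-D})$, where $\gamma>0$ is as small as we wish.

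\begin{proof}[Proof of Lemma \ref{lem:table}]
Let $M_1,\dots,M_4$ be the least powers of two that are at least $N$, $N/k$, $L$ and $(L\log_2N)/b$, respectively. Their product is at least $M$. Put $h=\lceil\frac12\log_2N\rceil$. By digit extraction, split the address into integers $(i_1,\dots,i_4)$ with $0\le i_l<M_l$.

For $j\le k$, let $y^j_{a_1a_2a_3}\in[0,1)$ have as its digits the $j$th integers of the $M_4$ entries with addresses $(a_1,a_2,a_3,\cdot)$. Then
$$y^j_{i_1i_2i_3}=\sum_{a_3}\sum_{a_2}\Big(\sum_{a_1}y^j_{a_1a_2a_3}[i_1=a_1]+[i_2=a_2]+[i_3=a_3]-2\Big)_+ .$$
We spend $O(1)$ layers on each $a_3$ and keep $k$ running sums. This needs width $O(M_1+kM_2)=O(N)$ and depth $O(L)$.

Now extract the $M_4b\le2L\log_2N$ digits of these $k$ numbers in parallel. This needs width $O(k2^h)=O(N)$ and depth $O(L)$. When a digit $\beta$ of the entry with last index $a_4$ appears, add $(\beta+[i_4=a_4]-1)_+$, times its place value, to the corresponding output.
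\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
After adding a constant to all coordinates, $\mathcal K\subset[0,B]^m$. By compactness there is $\gamma>0$ such that at most $\kappa$ coordinates exceed $\max_ia_i-\gamma$ at any $a\in\mathcal K$. Put
$$a_i'=\Big(a_i-\frac B\gamma\sum_j(a_j-a_i)_+\Big)_+ .$$
Then $a'\ge0$ has the same maximum as $a$, and at most $\kappa$ nonzero coordinates. By inclusion--exclusion,
$$\max_ia_i'=\sum_{1\le|S|\le\kappa}(-1)^{|S|-1}\min_{i\in S}a_i',$$
since the terms with $|S|>\kappa$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Put $n=N^2L^2\log_2N$. For bounded $n$ a constant function suffices. Otherwise apply Proposition \ref{prop:poly}. At least one of the following holds:
\begin{equation}\label{eq:cases}
N\ge n^{1/8}\quad(\text{wide case}),\qquad L\ge n^{1/4}\quad(\text{deep case}).
\end{equation}
We first show that, given $x\in Q$ and the digits of an $\hat x$ with $|x-\hat x|_\infty\le\eta$, a network of width $CN$ and depth $CL$ computes $U(x)$.

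In the wide case, store each bit in its own neuron. A threshold stage takes $O(1)$ layers. A lookup uses Lemma \ref{lem:table} with $b=1$, with $k\le n^{1/100}\le\sqrt N$, and with $CL$ in place of $L$. The products in \eqref{eq:eval} are formed in parallel. The resulting vectors of $m$ sums range over a compact set, since there are finitely many $\hat x$. So Lemma \ref{lem:max} computes their maximum with width $Cm^\kappa\le CN$.

In the deep case, store the string as one dyadic number. To evaluate a threshold function, or to read an address, extract the digits of a copy one at a time while accumulating a weighted sum. Appending a bit or a table entry is a linear operation. A threshold stage therefore takes constant width and depth $O(n^{1/50})=O(L)$. A lookup uses Lemma \ref{lem:table} with $k=1$ and $b\le n^{1/100}\le L$. Formula \eqref{eq:eval} is evaluated term by term with a running sum and a running maximum, again in depth $O(n^{1/50})$.

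It remains to produce $\hat x$. For $s=0,\dots,2d$ put
$$\hat x^{(s)}_j=\eta\Big\lfloor\frac{x_j}\eta+\frac s{2d+1}\Big\rfloor .$$
Extract its $O(\log n)=O(L\log N)$ digits, $\lceil\frac12\log_2N\rceil$ at a time. We can make this exact unless some $x_j/\eta+s/(2d+1)$ lies less than $1/(4d+2)$ below an integer. For each $j$, this happens for at most one $s$.

Run the preceding network for all $2d+1$ shifts in parallel. At every $x\in Q$, at least $d+1$ of the outputs equal $U(x)$. Their median is computed by a network whose size depends only on $d$, and it equals $U$ on all of $Q$.
\end{proof}

\section{Proof of Proposition \ref{prop:lam}}\label{app:lam}
Constants in this appendix are absolute. Write $n=2^m$ and label the points by $\sigma\in\{\pm1\}^m$. Let $\bar y$ be their mean. For a word $w$ of length less than $m$, let $a_w$ be half the difference between the means of the points whose labels begin with $w+$ and with $w-$. Then
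$$y_\sigma=\bar y+\sum_{j=1}^m\sigma_j\,a_{\sigma_1\cdots\sigma_{j-1}}.$$
Let $\eta$ be a power of two in $[\Xi^{-4}/2,\Xi^{-4}]$. Round each $a_w$ to a nearest nonzero vector of $\eta\Z^d$, and define $y'_\sigma$ by the same formula. Then $|y'_\sigma-y_\sigma|\le2m\sqrt d\,\eta\le1/\Xi$.

Put $R=\Xi^8$, $b=\lceil Cd\log\Xi\rceil$ and $\lambda_j=\eta2^{-jb}$. For $w$ of length $j-1$ and a phase $\beta_w\in[0,1]$, let
$$t_w(x)=a_w\cdot x+\lambda_j\beta_w,\qquad S_w=\{x\in RQ:\dist(t_w(x),\lambda_j\Z)\le2\lambda_{j+1}\}.$$
Integrate along a coordinate in which $a_w$ has modulus at least $\eta$. For every phase this gives $p_z(S_w)\le C2^{-b}(2RA)^d\le\Xi^{-9}$, if the constant in $b$ is large.

Start with $\Omega_\emptyset=RQ$, and split $\Omega_w$ into $\Omega_{w+}$ and $\Omega_{w-}$ according to the sign $(-1)^{\lfloor t_w/\lambda_j\rfloor}$. The difference $p_z(\Omega_{w+})-p_z(\Omega_{w-})$ is continuous in $\beta_w$ and takes opposite values at $0$ and $1$. Choose a zero and round it to $b$ bits. The rounding changes the sign only within $S_w$. Hence every final cell has mass within $2\Xi^{-9}$ of $p_z(RQ)/n$.

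For $x\in RQ$, let $\sigma(x)$ be the label of its final cell. With $w=\sigma_1(x)\cdots\sigma_{j-1}(x)$, define
$$c_0=(R-|x|_\infty)_+,\qquad h_j=\dist(t_w,2\lambda_j\Z),\qquad c_j=\min\{c_{j-1},(\dist(t_w,\lambda_j\Z)-\lambda_{j+1})_+\},$$
$$u(x)=\bar y\cdot x+\sum_{j=1}^m\min\{c_{j-1},h_j\}.$$
Outside $RQ$, all $c_j$ and all the minima are zero.

We compute $u$ in $m$ stages, keeping $w$ as an integer that is correct wherever $c_{j-1}>0$. Stage $j$ does the following.
\begin{itemize}
\item It reads the $O(b)$ bits of $(a_w,\beta_w)$ by Lemma \ref{lem:table} with $N=2$, in depth $O(\sqrt{2^jb}+b)$.
\item It forms $t_w(x)$ one bit at a time, in depth $O(b)$.
\item It computes the sawtooth functions of $t_w$ by $O(mb)$ successive folds.
\item It computes $\dist(t_w+\lambda_j/2,2\lambda_j\Z)-\lambda_j/2=\sigma_j\dist(t_w,\lambda_j\Z)$. Dividing by $\lambda_{j+1}$ and clipping to $[-1,1]$ gives $\sigma_j$ wherever $c_j>0$.
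\end{itemize}
Where $c_{j-1}=0$, we take the positive part of whatever was computed for $h_j$, so both minima are correctly zero. Thus $u$ is a network of width $O(d)$ and depth $O(\sqrt{nb}+m^2b)$.

Almost everywhere, each minimum has gradient $0$, a signed coordinate vector, or some $\pm a_w$. So $|\nabla u|\le\Xi^3$. If $|x|_\infty<R-1$ and $x$ lies in no $S_w$, then $c_{j-1}>\lambda_j\ge h_j$ and $\nabla h_j=\sigma_ja_w$ for all $j$. Hence $\nabla u(x)=y'_{\sigma(x)}$ there. By Markov's inequality, the remaining set has mass at most $2\Xi^{-7}+n\Xi^{-9}$. The total variation error is therefore at most $4\Xi^{-7}+3n\Xi^{-9}\le\Xi^{-5}$. \qed

\section{Proof of Main Theorem \ref{thm:main}}
\subsection{Wasserstein distance}
\begin{lemma}\label{lem:grad}
Let $\phi,W$ be convex on $2RQ$. Suppose that $\phi$ is $\Lambda$-Lipschitz and $|W-\phi|\le\delta\le R\Lambda$. Then $W$ is $C\Lambda$-Lipschitz on $\frac32RQ$, and
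$$\int_{RQ}|\nabla W-\nabla\phi|^2dx\le C\delta\Lambda R^{d-1}.$$
\end{lemma}
\begin{proof}
Rescale to $R=\Lambda=1$. The Lipschitz bound follows from convexity and the bounded oscillation of $W$. Let $\zeta\ge0$ be a smooth cutoff that equals $1$ on $Q$ and is supported inside $\frac32Q$. By mollification we may assume that both functions are smooth. With $h=W-\phi$ we have $|\Delta h|\le\Delta(W+\phi)$, so
$$\int\zeta|\nabla h|^2=-\int h\nabla\zeta\cdot\nabla h-\int\zeta h\Delta h\le C\delta-\delta\int\nabla\zeta\cdot\nabla(W+\phi)\le C\delta.\qedhere$$
\end{proof}

Put $n=N^2L^2\log_2N$. It suffices to prove \eqref{eq:main} with $u\in\mN(CN,CL)$ for all $N,L\ge2$, and then to divide $N$ and $L$ by $C=C(d)$. For bounded $n$ take $u=0$. So assume that $n$ is large. Constants in the error estimates may now depend on the data listed in the theorem.

\smallskip
\emph{Truncation.} If $p=1$, put $\gamma=(d+2)/(q-2)$ and $\Lambda_0=1+2M_q^{1/q}$. If $p=2$, put $\gamma=0$ and $\Lambda_0=1+M$. Let $\varphi$ be the Brenier potential. For $0\le k\le K=\lceil\log_2n\rceil$, define $R_k=2^k$, $\Lambda_k=2^{\gamma k}\Lambda_0$, $Q_k=2R_kQ$, and
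$$\varphi_k(x)=\sup_{|y|\le\Lambda_k}\{x\cdot y-\varphi^*(y)\},\qquad G_k=\{x\in R_kQ:\ T(x)\text{ exists and }|T(x)|\le\Lambda_k\}.$$
Since $\pi(|y|\le\Lambda_0)>0$, each $\varphi_k$ is finite, convex and $\Lambda_k$-Lipschitz. Also $\varphi_k\le\varphi_{k+1}\le\varphi$. On $G_k$ we have $\varphi_k=\varphi$, and $\nabla\varphi_k=T$ almost everywhere.

Apply Theorem \ref{thm:convex} to $\varphi_k$, rescaled to $Q_k$. In the wide case of \eqref{eq:cases}, use width $\lfloor N/(k+1)^2\rfloor$ and depth $L$. In the deep case, use width $N$ and depth $\lfloor L/(k+1)^2\rfloor$. We obtain networks $U_k$, convex on $Q_k$, with
$$|U_k-\varphi_k|\le\delta_k/2\ \text{ on }Q_k,\qquad\delta_k=CR_k\Lambda_k(k+1)^{8/d}n^{-2/d}.$$

\emph{Gluing.} Put
$$\chi_k(x)=\sum_{j<k}\delta_{j+1}\big(6|x|_\infty/R_j-9\big),\qquad V_k=U_k+\chi_k+\alpha_k ,$$
with constants $|\alpha_k|\le\delta_k/2$. Each $U_k+\chi_k$ has finitely many affine pieces. By \eqref{eq:generic}, we can choose the $\alpha_k$ so that no $d+2$ of the $V_k$ agree at any point. The function $V_k$ is convex on $Q_k$. Since $\delta_k/R_k$ is nondecreasing, $|\chi_k|\le33k\delta_k$ on $Q_k$.

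The difference $\chi_{k+1}-\chi_k$ equals $3\delta_{k+1}$ on $\partial Q_k$, and is at most $-3\delta_{k+1}$ on $R_kQ$. Therefore
\begin{equation}\label{eq:order}
V_{k+1}>V_k\ \text{ on }\partial Q_k,\qquad V_{j+1}<V_j\ \text{ on }G_k\ \text{ for }j\ge k .
\end{equation}
On $Q_k$ define $W_k(x)=\max\{V_j(x):j\le k,\ x\in Q_j\}$. Inside $Q_k$ we have $W_{k+1}=\max(W_k,V_{k+1})$. By \eqref{eq:order}, $W_{k+1}=V_{k+1}$ near $\partial Q_k$ and outside $Q_k$. By induction, each $W_k$ is continuous and locally convex, hence convex on $Q_k$. Moreover,
$$W_K=W_k\ \text{ on }G_k,\qquad|W_k-\varphi_k|\le C(k+1)\delta_k\le R_k\Lambda_k\ \text{ on }Q_k .$$

By Lemma \ref{lem:grad}, $W_K$ is $C\Lambda_K$-Lipschitz on $\frac32R_KQ$. Let $\Pi$ be coordinatewise clipping onto this cube, and define
$$u(x)=\max\Big\{W_K(\Pi x),\ W_K(0)+C'\Lambda_K\big(|x|_\infty-\tfrac54R_K\big)\Big\}.$$
For large $C'=C'(d)$, the first term is strictly larger on $R_KQ$. The second is strictly larger on the boundary of $\frac32R_KQ$ and outside it. So $u$ is convex and $C\Lambda_K$-Lipschitz on $\R^d$, and $u=W_K$ on $R_KQ$.

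\smallskip
\emph{Size.} The networks $V_j$ are Lipschitz on $\R^d$, and $V_j<W_K$ on $\partial Q_j$ for $j<K$. So for large $B$,
$$W_K=\max_{j\le K}\big\{V_j-B(|x|_\infty-2R_j)_+\big\}\quad\text{on }Q_K,$$
and the $j$th term is strictly below the maximum outside $Q_j$. In particular, at most $d+1$ terms attain the maximum.

In the wide case, run the $V_j$ in parallel and apply Lemma \ref{lem:max}, which needs width $C(K+1)^{d+1}\le CN$. In the deep case, run them in series with a running maximum. Since $\sum_k(k+1)^{-2}<\infty$, we get $u\in\mN(CN,CL)$ in both cases.

\smallskip
\emph{Error.} Lipschitz functions that agree on a set have the same gradient almost everywhere on it. Hence Lemma \ref{lem:grad}, applied to $W_k$ and $\varphi_k$, gives
\begin{equation}\label{eq:shell}
\int_{G_k}|\nabla u-T|^2dx\le CR_k^d\Lambda_k^2(k+1)^9n^{-2/d}.
\end{equation}
Put $G_{-1}=\emptyset$.

If $p=1$, Assumption \ref{as:source} and Markov's inequality give $p_z(G_{k-1}^c)\le C2^{-\gamma qk}$. Since $\rho$ is bounded and $\gamma(q-2)=d+2$, the Cauchy--Schwarz inequality and \eqref{eq:shell} yield
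$$\int_{G_k\setminus G_{k-1}}|\nabla u-T|\,dp_z\le C2^{-k}(k+1)^5n^{-1/d}.$$
The set $G_K^c$ contributes at most $C\Lambda_K^{1-q}\le C/n$. Summing over $k$ proves \eqref{eq:main}.

If $p=2$, then $G_k=R_kQ$ up to a $p_z$-null set. So $\rho\le C2^{-(d+1)k}$ holds $p_z$-a.e.\ on $G_k\setminus G_{k-1}$. By \eqref{eq:shell}, this set contributes at most $C2^{-k}(k+1)^9n^{-2/d}$ to $\|\nabla u-T\|^2_{L^2(p_z)}$. The set $G_K^c$ contributes at most $Cp_z(G_K^c)\le C/n^2$. Summing again proves \eqref{eq:main}. \qed

\subsection{MMD and KSD}
Here constants depend only on $K_1$ and $\tilde L$. Let $\Phi$ be the feature map from Section \ref{sec:main}, and let $X\sim\pi$. The reproducing property gives $\|\partial_y^\alpha k(\cdot,y)\|^2\le K_1$ for $|\alpha|\le2$.

In the Stein case, $s_\pi$ grows at most linearly and $\bE|X|^2<\infty$. So we may integrate by parts, using a cutoff. This gives $\int\Phi\,d\pi=0$ and $\bE|s_\pi(X)|^2=-\bE\,\nabla\!\cdot s_\pi(X)\le\tilde Ld$. In particular $|s_\pi(0)|\le\sqrt{\tilde Ld}+\tilde LM$.

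In both cases the discrepancy of $\nu$ is therefore $\|\int\Phi\,d\nu-\int\Phi\,d\pi\|$, and for some $B\le\Theta^C$,
\begin{equation}\label{eq:feature}
\|\Phi(y)\|\le B(1+|y|),\qquad\|\Phi(y)-\Phi(y')\|\le B(1+|y|)\,|y-y'| .
\end{equation}
Moreover, $V=\bE\|\Phi(X)\|^2$ is at most $C$ for MMD and at most $Cd$ for KSD.

Let $n$ be the least power of two with $n\ge\max(2,16V/\eps^2)$. Draw $y_1,\dots,y_n$ independently from $\pi$. By Markov's inequality, with probability at least $1/2$,
$$\Big\|\frac1n\sum_i\Phi(y_i)-\int\Phi\,d\pi\Big\|\le2\sqrt{V/n}\le\eps/2\qquad\text{and}\qquad\max_i|y_i|\le2\sqrt nM .$$
Fix such a sample, and apply Proposition \ref{prop:lam} with $\Xi=\Theta^{C}$. By \eqref{eq:feature}, the additional discrepancy is at most
$$B(1+2\sqrt nM)/\Xi+2B(1+\Xi^3)\Xi^{-5}.$$
This is at most $\eps/2$ if the exponent in $\Xi$ is large. The depth bound of Proposition \ref{prop:lam} now gives parts 2 and 3. \qed

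\section{Proof of Theorem \ref{thm:lower}}
\emph{Part 1.} Divide $[0,1]^d$ into cubes of side $h=1/\lceil(2m)^{1/d}\rceil$. Choose $2m$ of them, with interiors $I_{j,0},I_{j,1}$ for $j\le m$. For $\sigma\in\{0,1\}^m$, let $\pi_\sigma$ be uniform on the centers of the cubes $I_{j,\sigma_j}$.

Suppose that for every $\sigma$ there is $u_\sigma\in\mN(N,L)$ such that $\nu_\sigma=(\nabla u_\sigma)_\#p_z$ is within $h/400$ of $\pi_\sigma$ in $\mW_1$. We show that
\begin{equation}\label{eq:m}
m\le CN^2L^2\min\{N,\log(NL)\}.
\end{equation}
Taking $m$ just above this bound then proves part 1.

An optimal coupling moves mass at most $1/200$ by a distance $h/2$ or more. Hence $\sum_{j,b}|\nu_\sigma(I_{j,b})-\pi_\sigma(I_{j,b})|\le1/100$. Draw $S=10^4m$ independent points $Z_i$ from $p_z$, and let $\hat\nu_\sigma$ be the empirical measure of the $\nabla u_\sigma(Z_i)$. Then
$$\bE\sum_{j,b}|\hat\nu_\sigma(I_{j,b})-\pi_\sigma(I_{j,b})|\le\frac1{100}+\sqrt{2m/S}<\frac18 .$$
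Guess $\sigma_j$ by comparing $\hat\nu_\sigma(I_{j,0})$ with $\hat\nu_\sigma(I_{j,1})$. Each wrong guess contributes at least $1/m$ to this sum.

So we can fix a sample for which at least half of the $\sigma$ are recovered with at most $m/4$ errors. We may also assume that the chain rule, with derivative $\mathbf 1_{\{t>0\}}$ for ReLU, gives every $\nabla u_\sigma(Z_i)$, since it holds almost everywhere. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Hence at least $e^{m/8}/2$ different guesses occur.

We now count guesses from above. For each of the at most $L$ depths, the networks have $P\le CN^2L$ parameters. We use Warren's bound \cite{Warren,GJ}: $r\ge1$ polynomials of degree at most $D\ge1$ in $P$ variables have at most $(CDr)^P$ sign patterns in $\{-,0,+\}^r$.

Once the activations of earlier layers are fixed, each preactivation at each $Z_i$ is a polynomial of degree at most $L$ in the parameters. Counting layer by layer gives at most $(CLSN)^{PL}$ activation patterns on the sample. Counting all of the at most $SNL2^{NL}$ possible polynomials at once gives at most $(CL^2SN2^{NL})^P$.

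For a fixed pattern, the gradient coordinates are polynomials of degree at most $L+1$. Their comparisons with the grid determine the guess, and have at most $(CLm^2)^P$ outcomes. Therefore
$$m\le CN^2L\min\{L\log(mNL),\ NL+\log m\},$$
which implies \eqref{eq:m}.

\smallskip
\emph{Part 2.} After unused neurons are deleted, the networks with at most $P$ nonzero parameters fall into finitely many architectures with at most $P$ parameters each. Call $x$ a \emph{break point} of $u$ if $u$ is not affine in any neighborhood of $x$. This is a semialgebraic condition on $x$ and the parameters. For fixed parameters, the break points form a set of dimension at most $d-1$.

Put $m=4P$. Let $\Sigma\subset(\R^d)^m$ be the set of tuples in which at least $P+1$ entries are break points of a single such network. Then $\Sigma$ is a finite union of projections of semialgebraic sets of dimension at most $P+dm-(P+1)<dm$. So it is nowhere dense. Choose open balls $B_1,\dots,B_m$ whose product misses $\Sigma$, and let $p_z$ be the average of the uniform distributions on them.

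Every such network is affine on at least $3P$ of the balls. Thus $(\nabla u)_\#p_z$ puts mass at least $3/4$ on at most $m$ points. For small $c$, the balls of radius $cm^{-1/d}$ about these points have $\pi$-measure at most $1/4$. Every coupling therefore moves mass at least $1/2$ by a distance at least $cm^{-1/d}$. \qed

\end{document}
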